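\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\DeclareMathOperator{\EV}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\eplain}{\epsilon_T^{\mathrm{plain}}}
\newcommand{\efloor}{\epsilon_T^{\mathrm{floor}}}
\newcommand{\ewait}{\epsilon_T^{\mathrm{wait}}}

\title{\LARGE \bf Exact Equity by a Deadline in Repeated Weighted Congestion Games: Sharp Bounds for Artificial Currencies with Speed Limits or Waiting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Artificial currencies reconcile efficiency with fairness in the long run by making users take turns. We determine what it costs to be exactly fair after $T$ days. We consider nonatomic weighted congestion games on arbitrary networks with continuous nondecreasing latencies. Users travel on all $T$ days and minimize their total latency, so their urgency is constant over the period. Exact equity means that users with the same origin and destination have the same total latency. Its price is the smallest $\epsilon$ such that, in every game, it is attainable at no more than the optimal cost of serving $1+\epsilon$ times the traffic.
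For one currency with fixed prices, combined with fixed speed limits, we prove that $\epsilon=(1+o(1))\ln T/T$, with exact equity in every equilibrium. The lower bound uses several origins and holds even for a central planner who can slow down any resource on any day.
If users may instead repay an overdraft by waiting, the price is exactly $1/T$, and exactly $1/(4T)$ for affine latencies.
With the currency alone, it is $\Theta(1/T)$ for polynomial latencies of fixed degree with nonnegative coefficients, and at most $2/\sqrt T$ in general.
\end{abstract}

\section{Introduction}

On a single day, fairness and efficiency conflict in a congested network. A selfish equilibrium gives the same latency to all users who make the same trip, but it is inefficient. The system optimum (SO) sends some of them on slower routes than others. This trade-off has been studied at length \cite{Jahn2005,CSS2007,Basu2017,Jalota2021}. Roughgarden and Tardos \cite{RT2002} bounded it for arbitrary latency functions: the equilibrium costs no more than the optimal routing of twice the traffic. For affine latencies, the factor $2$ improves to $5/4$ \cite{CSS2008}.

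When the allocation is repeated, users can take turns on the slow routes. A non-tradable artificial currency (AC) gives them a reason to do so \cite{Censi2019,Salazar2021,Pedroso2023,Elokda2022}. Pedroso, Agazzi, Heemels, and Salazar \cite{Pedroso2024} studied AC schemes for users with different weights. They distinguished \emph{equity}, meaning equal average latency, from \emph{equality}, meaning equal average latency per unit weight. For two resources and suitable initial wallets, they showed that fixed prices come arbitrarily close to the SO while inequity vanishes as time tends to infinity. On general networks, Basu et al.\ \cite{Basu2017} equalize expected latencies by random assignment, and Hoffmann et al.\ \cite{Hoffmann2025} equalize realized latencies by rotating compliant vehicles through a cycle whose length depends on the instance.

Users have finite horizons, however, and an operator who promises fairness has to deliver it by some date. We therefore ask: \emph{How much efficiency must be given up to make selfish users exactly equally well off within $T$ days, whatever the network?} The case $T=1$ is the setting of \cite{RT2002}, and the limit $T\to\infty$ is the regime of \cite{Pedroso2024}.

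Rounding the optimal route shares to multiples of $1/T$ does not answer the question, because a network may need far more than $T$ routes. Nor is it enough to balance the users' totals up to the latency of one trip. Selfish users compete for the remaining differences, and the queues that they create can be far more costly than the differences themselves. Our main tool is a mixing lemma. It states that leaving about $\ln N$ trips per user unused allows the totals to be balanced up to $1/N$ of a trip, regardless of the number of routes.

\emph{Statement of Contributions}: We consider nonatomic users who travel every day and whose urgency is constant over the $T$ days. We require exact equity among users with the same origin and destination, and we measure efficiency by extra traffic, as in \cite{RT2002}. Our contributions are threefold.
First, one AC with time-invariant, weight-independent prices and fixed speed limits needs a fraction $(1+o(1))\ln T/T$ of extra traffic. With several origins, no allocation does better in the worst case unless it delays users individually.
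Second, without speed limits, the AC needs at most $2/\sqrt T$ in general, and $\Theta(1/T)$ for polynomial latencies of fixed degree with nonnegative coefficients.
Third, if overdrafts can be repaid by waiting, the fraction is exactly $1/T$, and exactly $1/(4T)$ for affine latencies. This extends the factors $2$ and $5/4$ to every horizon. For finitely many weights, waiting also yields exact equality whenever equality holds on average in some flow with a fraction $1/T$ of extra traffic.

\emph{Organization}: Section~\ref{sec:problem} states the problem and Section~\ref{sec:design} the results. Section~\ref{sec:example} gives an example, and Section~\ref{sec:conclusions} concludes. All proofs are in the Appendix.

\emph{Notation}: We write $z_+=\max(z,0)$, and $u\cdot w$ for the inner product. The \emph{spread} of a random variable with finite support is the difference between its largest and smallest values.

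\section{Problem Statement}\label{sec:problem}

There is a finite set $\Rcal$ of resources. Resource $r$ has a continuous nondecreasing latency function $l_r:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$. By \emph{degree-$d$ latencies}, $d\geq1$, we mean polynomials of degree at most $d$ with nonnegative coefficients. For $d=1$ we call them affine.

A continuum of players with integrable weights $W>0$ is divided into finitely many populations. Population $k$ has total weight $m_k>0$ and a finite nonempty set $\Scal_k$ of strategies, each a subset of $\Rcal$. In a network, a population is an origin--destination pair and $\Scal_k$ is its set of paths. Strategies of different populations are regarded as distinct.

A \emph{$\theta$-flow} is a vector $g\ge0$ with $\sum_{a\in\Scal_k}g_a=\theta m_k$ for all $k$. Its loads, strategy latencies, and cost are
\begin{equation*}
w^g_r=\sum_{a\ni r}g_a,\quad \ell^g_a=\sum_{r\in a}l_r(w^g_r),\quad C(g)=\sum_a g_a\ell_a^g .
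\end{equation*}
Let $\OPT(\theta)$ be the least cost of a $\theta$-flow. It is nondecreasing in $\theta$, and $\OPT(1)$ is the cost of the SO.

The game is played on days $t=1,\dots,T$. An \emph{itinerary} of population $k$ is a sequence $I=(a_1,\dots,a_T)\in\Scal_k^T$. A \emph{plan} distributes the weight of each population over its itineraries, and so induces a load vector $w_t$ on each day. A plan may also include two kinds of nonnegative delay. A \emph{common delay} is added to the latency of a resource on a given day and affects all its users. \emph{Waiting} is added to the total latency of an individual player. We denote by $L_T$ a player's total latency, including all delays, divided by $T$.

\subsection{Artificial Currency Mechanism}

Each player of population $k$ starts with the same endowment $B_k\ge0$, which expires after day $T$. Strategy $a$ has a price $p_a\geq 0$ that depends neither on the day nor on which player of the population uses it. Write $p(I)=\sum_tp_{a_t}$. We consider three kinds of policy.

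\begin{itemize}
\item Under a \emph{plain policy}, an itinerary is admissible if $p(I)\le B_k$, that is, if the wallet never becomes negative. There are no delays.
\item A \emph{policy with floors} has the same admissibility rule, but replaces $l_r$ by $\max(l_r,v_r)$ for constants $v_r$. This common delay is the standard model of a speed limit \cite{Yang2012}.
\item Under a \emph{policy with overdraft}, all itineraries are admissible, and a player waits for a time $(p(I)-B_k)_+$. There are no floors.
\end{itemize}

\subsection{Players' Decision Model}

Each player minimizes $L_T$. Players may differ arbitrarily in how much they value time, as long as that value is constant over the $T$ days. This differs from \cite{Pedroso2024}, where participation and urgency are redrawn daily and players follow a receding-horizon rule.

\begin{definition}[NE]
A plan is a Nash equilibrium (NE) of a policy if its delays are those prescribed by the policy, and every itinerary in use is admissible and minimizes $L_T$ among the admissible itineraries of its population.
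\end{definition}

\subsection{Fairness and Efficiency}

A plan is \emph{equitable} if $L_T$ is almost surely constant within each population, whatever the players' weights. For one population, this says that the inequity of \cite{Pedroso2024} is zero after $T$ days. Likewise, a group of players has \emph{exact equality} if $L_T/W$ is constant on it.

The \emph{cost} of a plan is $\sum_km_k\EV_k[L_T]$, where $\EV_k$ averages over population $k$ by weight. All delays count towards it.

For arbitrary latencies, the ratio of the best equitable cost to $\OPT(1)$ is unbounded for every $T$. Indeed, let a population of unit weight choose between two resources with latencies $1$ and $w^d$. Either some players use the first resource, or the second always has load $1$. Every equitable plan therefore costs at least $1/T$, whereas $\OPT(1)\to0$ as $d\to\infty$. For this reason, we compare with the optimum for a larger demand.

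\subsection{Design Problem}

\begin{problem}
Find the infimum of all $\epsilon\geq0$ such that every game admits a policy whose NE exist, are equitable, and cost at most $\OPT(1+\epsilon)$.
\end{problem}

We denote this infimum by $\eplain$ for plain policies, by $\efloor$ for policies with floors, and by $\ewait$ when the designer may choose between a plain policy and a policy with overdraft.

\section{Pricing Policy Design}\label{sec:design}

\subsection{Well-posedness}

A policy defines a Wardrop game on itineraries, so the classical argument of \cite{Beckmann1956} applies.

\begin{theorem}\label{thm:NE}
Consider a policy of any of the three kinds under which each population has an admissible itinerary. Then a NE exists, every NE is equitable, and each population has the same $L_T$ in all NE.
\end{theorem}
\begin{proof} See Appendix~\ref{app:NE}. \end{proof}

All policies constructed below satisfy this hypothesis, so we may speak of the \emph{cost of a policy}. Equal endowments guarantee equity, and it remains to make the cost small.

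\subsection{Design for Equity}

The following is our main result.

\begin{theorem}\label{thm:main}
For every $\delta\in(0,1)$ there is $T_0$ such that the following hold for all $T\ge T_0$.
\begin{enumerate}
\item[(i)] Let $\epsilon=(1+\delta)\ln T/T$. For every game and every $(1+\epsilon)$-flow $g$, there is a policy with floors $v_r=l_r(w_r^g)$ whose cost is at most $C(g)$.
\item[(ii)] There is a game with several populations and single-resource strategies in which every equitable plan without waiting costs more than $\OPT(1+(1-\delta)\ln T/T)$. The plan may use arbitrary common delays and need not be a NE.
\end{enumerate}
Consequently, $\efloor=(1+o(1))\ln T/T$.
\end{theorem}
\begin{proof} See Appendices~\ref{app:upper} and~\ref{app:lower}. \end{proof}

The policy in (i) is simple. The price of strategy $a$ is a constant minus $\ell_a^g$, so the endowment requires each player to accept a minimum total of posted latency. The work lies in showing that a good endowment exists.

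\begin{remark}
Suppose that each latency is constant up to a capacity, beyond which a queue forms, and that $g$ respects the capacities. Then the floors in (i) are inactive and the policy is plain. The game and comparison flow in the proof of (ii) are of this kind. In this setting, $(1+o(1))\ln T/T$ is therefore sharp for the AC alone.
\end{remark}

\begin{remark}
The logarithm has a simple source. Suppose that each player has, on average, slightly fewer than $\mathrm dh/h$ trips available with latency in $[h,h+\mathrm dh]$, for $1\le h\le N$, and that all other trips have zero latency. The trips of latency at most $s$ then add up to less than $s$ per player, so no common total $s>0$ is possible. About $\ln N$ trips per player are thus unusable.
\end{remark}

For other latencies, plain policies satisfy the following bounds.

\begin{theorem}\label{thm:plain}
Let $T\ge1$.
\begin{enumerate}
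\item[(i)] Every game admits a plain policy of cost at most $\OPT(1+2/\sqrt T)$.
\item[(ii)] Every game with degree-$d$ latencies admits a plain policy whose cost is at most
\begin{equation*}
\min\Big\{\OPT\Big(1+\frac{d^2}{(d+1)T}\Big),\ \Big(1+\frac{d^2}{T}\Big)\OPT(1)\Big\}.
\end{equation*}
Its prices are the marginal external costs at the SO.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{app:plain}. \end{proof}

The order $1/T$ in both bounds of (ii) is optimal, by Theorem~\ref{thm:wait}(iii) below. For arbitrary latencies we do not determine $\eplain$. Our results place it between $(1-o(1))\ln T/T$ and $2/\sqrt T$.

\subsection{Design for Equality, and the Value of Waiting}

Overdrafts remove the logarithm. They also allow the designer to prescribe the latency of each population, which is what equality requires.

\begin{theorem}\label{thm:wait}
Let $T\geq1$.
\begin{enumerate}
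\item[(i)] For every game and every $(1+1/T)$-flow $g$, there is a policy with overdraft in every NE of which population $k$ has
\begin{equation*}
L_T=\Lambda_k:=\frac1{m_k}\sum\nolimits_{a\in\Scal_k}g_a\ell^g_a .
\end{equation*}
Its cost is $C(g)$.
\item[(ii)] Every game with degree-$d$ latencies admits a policy, plain or with overdraft, of cost at most $\OPT\big(1+d^2/((d+1)^2T)\big)$.
\item[(iii)] Let $\beta_d=d(d+1)^{-(d+1)/d}$. There is a game with one population, two resources, and degree-$d$ latencies in which $\OPT(1+\epsilon)=1+\epsilon-\beta_d/T$ for all $\epsilon\geq0$, and every equitable plan, with any delays, costs at least $1$.
\end{enumerate}
Consequently, $\ewait=1/T$. For games with affine latencies, the corresponding value is $1/(4T)$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:wait}. \end{proof}

\begin{remark}
Suppose that there are finitely many weights, and split the populations so that population $k$ has the single weight $W_k$. The number $\Lambda_k$ is $1+1/T$ times the average latency of population $k$ under $g$. If these averages are proportional to $W_k$, then (i) gives exact equality after $T$ days. Only the endowments need to depend on the weight.
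\end{remark}

\section{Illustrative Example}\label{sec:example}

The bounds above concern the worst case, and a given game may behave much better. The example of \cite{Pedroso2024} has a daily load of $0.95$ and latencies $l_1(w)=1+0.15(2w)^4$ and $l_2(w)=2(1+0.15(1.5w)^4)$. Its SO has loads $(0.5596,0.3904)$ and cost $1.4859$.

Let a population of total weight $0.95$ travel on each of $T=5$ days, with prices $(1,0)$ and endowment $3$. In equilibrium, everyone uses the first resource three times, and the daily loads are $(0.57,0.38)$. The cost is $1.4864$. Thus, in our decision model, exact equity within a working week costs about $0.04\%$ here.

For a network of any size with affine latencies and $T=20$, Theorem~\ref{thm:plain} bounds the loss of a plain policy by $5\%$.

\section{Conclusions}\label{sec:conclusions}

For players who travel daily with constant urgency, the price of exact equity by a deadline does not depend on the size of the network. Expressed as extra traffic over the whole period, it is $(1+o(1))\ln T$ trips per player for an AC with speed limits. It is one trip if waiting is allowed, and a quarter of a trip if, in addition, latencies are affine.

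Three questions remain open. The first is whether the floors in Theorem~\ref{thm:main}(i) can be dispensed with for all latencies. The second is whether the logarithm is needed for a single population. The third is what can be guaranteed by a deadline when urgency and participation vary from day to day.

\appendices

\section{Proof of Theorem~\ref{thm:NE}}\label{app:NE}

Let $\bar l_r$ be the latency functions after any floors are applied. The waiting time of an itinerary does not depend on the loads. Consider the sum of $\sum_{t,r}\int_0^{w_{t,r}}\bar l_r(z)\,\mathrm dz$ and the total waiting time by weight. This is a convex differentiable function on the compact set of distributions over admissible itineraries. Its optimality conditions are the NE conditions, so a NE exists. All itineraries used by a population attain the same minimum, so every NE is equitable.

Let two NE have loads $w_t$ and $w'_t$. Each costs no more than the other when both are evaluated at its own latencies. Adding the two inequalities cancels the waiting times and gives
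\begin{equation*}
\sum\nolimits_{t,r}\big(\bar l_r(w_{t,r})-\bar l_r(w'_{t,r})\big)(w_{t,r}-w'_{t,r})\le0 .
\end{equation*}
Every term is nonnegative, so all vanish. The two NE thus have the same latencies, and hence the same minimal totals. $\hfill\square$

\section{Preliminary Constructions}\label{app:tools}

\subsection{Trimming}
Let $g$ be a $\theta$-flow and $0<\alpha<\theta$. In each population $k$, remove flow $\alpha m_k$, starting from the strategies with the largest $\ell_a^g$. We call the remaining $(\theta-\alpha)$-flow $g'$ the \emph{$\alpha$-trimming} of $g$. Let $H_k$ be the largest $\ell_a^g$ with $a\in\Scal_k$ and $g'_a>0$. All the removed flow has latency at least $H_k$, so
\begin{equation}\label{eq:trim}
\sum_{a\in\Scal_k}g'_a\ell_a^g\le\sum_{a\in\Scal_k}g_a\ell^g_a-\alpha m_kH_k .
\end{equation}
Also, $\ell^{g'}_a\le\ell_a^g$ for all $a$. Using the largest items to pay for a rounding error is a familiar idea from bin packing \cite{FVL1981}.

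\subsection{Rotas}
A \emph{rota} for a $1$-flow $x$ consists of a random itinerary for each population $k$ that uses $a\in\Scal_k$ with probability $x_a/m_k$ on each day. We build rotas with the following standard rearrangement step (see, e.g., \cite{PR2012}).

\begin{lemma}\label{lem:couple}
Consider finitely many random objects with finite supports, each with a real score of spread at most $\eta$. They can be coupled so that the total score has spread at most $\eta$.
\end{lemma}
\begin{proof}
Realize two objects as functions of one uniform variable, with the first score nondecreasing and the second nonincreasing. Between any two values of this variable, the total changes by a difference of two numbers in $[0,\eta]$. Treat the pair as one object and proceed by induction.
\end{proof}

\subsection{From Rotas to Equilibria}
The next lemma shows that, if a rota leaves a fraction $\sigma$ of spare room, selfish behavior amplifies its imbalance by at most $1/\sigma$. It refines the argument of \cite{RT2002}, where floors appear as a proof device. For $v\in\mathbb R^{\Rcal}$, write $v_a=\sum_{r\in a}v_r$ and $v(I)=\sum_tv_{a_t}$.

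\begin{lemma}\label{lem:eq}
Let $\bar l_r$ be the latencies after any floors are applied. Let $x$ be a $1$-flow, $\sigma>0$, and $v_r=\bar l_r((1+\sigma)w^x_r)$. Suppose that, in some rota for $x$, the total $v(I)$ has spread at most $\eta_k$ in population $k$. Then there are prices and endowments, without overdraft, whose cost is at most
\begin{equation*}
v\cdot w^x+\frac{1}{\sigma T}\sum\nolimits_km_k\eta_k .
\end{equation*}
\end{lemma}
\begin{proof}
Let $s_k$ be the smallest value of $v(I)$ in the rota for population $k$, and let $V=\max_av_a$. Set $p_a=V-v_a$ and $B_k=TV-s_k$. An itinerary is admissible exactly when $v(I)\ge s_k$, so the rota is admissible.

Take a NE with loads $w_t$ and cost $c$. Define
\begin{equation*}
u_t=\bar l(w_t)-v,\quad A=\frac1T\sum_tu_t\cdot w^x,\quad \bar\eta=\frac1T\sum_km_k\eta_k .
\end{equation*}
No player gains by switching to an itinerary of the rota, so
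\begin{equation}\label{eq:c-upper}
c\le v\cdot w^x+A .
\end{equation}
Admissibility gives
\begin{equation*}
\frac1T\sum\nolimits_tv\cdot w_t\ge\frac1T\sum\nolimits_km_ks_k\ge v\cdot w^x-\bar\eta ,
\end{equation*}
and monotonicity gives $u_t\cdot(w_t-(1+\sigma)w^x)\ge0$. Hence
\begin{equation*}
c=\frac1T\sum\nolimits_t(v+u_t)\cdot w_t\ge v\cdot w^x-\bar\eta+(1+\sigma)A .
\end{equation*}
Comparing with \eqref{eq:c-upper} yields $A\le\bar\eta/\sigma$. Substituting this in \eqref{eq:c-upper} proves the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}(i)}\label{app:upper}

A distribution is called completely mixable if $T$ copies of it can be coupled to have a constant sum \cite{WW2011}. We show that every finitely supported distribution becomes nearly so after a small part of it is discarded. The basic step, conditioning on a popular sum, is a fractional analogue of the sunflower argument of Erd\H os and S\'ark\"ozy \cite{ES1992}.

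\begin{lemma}[Mixing]\label{lem:mix}
For every $\delta>0$ there is $N_0$ such that the following holds for all integers $N\ge N_0$ and $T\ge(\ln N)^2$. Let finitely many items $a$ have values $v_a\in[0,H]$ and supplies $y_a\ge0$ with
\begin{equation*}
\sum\nolimits_ay_a\ge T+(1+\delta)\ln N .
\end{equation*}
Then there is a random $T$-tuple of items whose total value has spread at most $H/N$ and in which each item $a$ occurs at most $y_a$ times in expectation.
\end{lemma}

\begin{proof}
Put $\eta=H/N$. All asymptotics refer to $N\to\infty$ and are uniform in $T$, the items, and the supplies.

\emph{Step 1: Blocks.} Let $\mu$ be a probability vector on the items, and let $S_j$ be the total value of $j$ independent samples from $\mu$. Define
\begin{equation*}
Q_j=\max_sP(s\le S_j\le s+\eta),\qquad \lambda_j=\ln(Q_{j-1}/Q_j),
\end{equation*}
with $Q_0=1$. Conditioning on one sample shows that $Q_j\le Q_{j-1}$. Since $jN$ intervals of length $\eta$ cover $[0,jH]$, we also have $Q_j\ge1/(jN)$. Thus
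\begin{equation}\label{eq:lambda}
\lambda_j\ge0,\qquad \lambda_1+\dots+\lambda_j\le\ln(jN).
\end{equation}

A \emph{$j$-block} consists of $j$ such samples, conditioned on $S_j$ lying in an interval that attains $Q_j$. Its total value has spread at most $\eta$. Given that one sample equals $a$, the other $j-1$ must sum to a point of a shifted interval of length $\eta$. Each entry of the block therefore equals $a$ with probability at most $\mu_aQ_{j-1}/Q_j$, and
\begin{equation}\label{eq:block}
\EV[\text{occurrences of $a$ in a $j$-block}]\le je^{\lambda_j}\mu_a .
\end{equation}

We will fill the $T$ positions with blocks whose expected occurrences add up to at most $y$. Lemma~\ref{lem:couple} then finishes the proof.

\emph{Step 2: Filling most positions.} Let $b=\lceil2\log_2N\rceil$. For large $N$ we have $b\le N$ and $2b\le(\ln N)^2$. By \eqref{eq:lambda}, $\lambda_1+\dots+\lambda_b\le b\ln2$. So, for every $\mu$, some $j\le b$ has $e^{\lambda_j}\le2$.

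Let $D$ be the number of unfilled positions, initially $T$. While $D>(\ln N)^2+b$, do the following. Take $\mu$ proportional to the remaining supply, choose such a $j$, fill $j$ positions with a $j$-block, and subtract its expected occurrences from the supply.

Each round decreases both $D$ and the total supply by exactly $j$. The total supply thus stays at least $D+(1+\delta)\ln N\geq 2b$. By \eqref{eq:block}, a round uses at most $2b\mu_a$ of item $a$, so no supply becomes negative. The procedure stops with
\begin{equation*}
(\ln N)^2\le D\le2(\ln N)^2 .
\end{equation*}

\emph{Step 3: Filling the last $D$ positions.} Now fix $\mu$ proportional to the remaining supply. By \eqref{eq:block}, it suffices to write $D$ as a sum of positive integer parts such that
\begin{equation}\label{eq:goal}
\sum\nolimits_{\text{parts }j}j(e^{\lambda_j}-1)\le(1+\delta)\ln N .
\end{equation}
Fix an integer $n$ with $(1+1/n)e^{1/n}<1+\delta$. Let $G=\ln(DN)=(1+o(1))\ln N$. Call $j\in\{1,\dots,D\}$ \emph{bad} if $\lambda_j>1/n$. By \eqref{eq:lambda}, at most $nG$ integers are bad.

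We choose the parts by the process that generates the cycle lengths of a random permutation, stopped at a random time. Let $D_0=D$ and $D_i=\lfloor U_iD_{i-1}\rfloor$, where the $U_i$ are independent and uniform on $[0,1)$. Let $\nu$ be independent and uniform on $\{1,\dots,n\}$. The parts are the nonzero numbers among
\begin{equation*}
D_0-D_1,\ \dots,\ D_{\nu-1}-D_\nu,\ D_\nu .
\end{equation*}

For $1\le j<D$, the sequence $(D_i)$ visits $j$ at most once. It does so with probability $1/(j+1)$, since its first value in $\{0,\dots,j\}$ is uniform on that set. Hence $P(D_\nu=j)\le1/(n(j+1))$. Moreover, for $1\le j\le D$, the expected number of steps of length $j$ in the whole sequence is
\begin{equation*}
\frac1D+\sum_{z=j}^{D-1}\frac1{z+1}\cdot\frac1z=\frac1j .
\end{equation*}
The expected number of parts equal to $j$ is therefore at most $(1+1/n)/j$. By \eqref{eq:lambda},
\begin{equation}\label{eq:expect}
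\EV\Big[\sum\nolimits_{\text{parts }j}j\lambda_j\Big]\le(1+1/n)G .
\end{equation}

Next, we show that bad parts are unlikely. Since $D_n\ge DU_1\cdots U_n-n$ and $n$ is fixed, $D_n\ge(\ln N)^{3/2}$ with probability $1-o(1)$. Given $D_{i-1}=z\ge(\ln N)^{3/2}$, both $D_i$ and $D_{i-1}-D_i$ are uniform on $z$ values. Each is then bad with probability at most $nG/z=o(1)$. A union bound over $i\le n$ shows that no part is bad with probability $1-o(1)$.

By \eqref{eq:expect}, some outcome without bad parts satisfies $\sum j\lambda_j\le(1+1/n+o(1))\ln N$. For each of its parts, $e^{\lambda_j}-1\le e^{1/n}\lambda_j$. By the choice of $n$, this gives \eqref{eq:goal} for large $N$.
\end{proof}

We now prove Theorem~\ref{thm:main}(i). Let $K=(1+\delta)\ln T$ and $\sigma=1/T$. Impose the floors $v_r=l_r(w_r^g)$, so that $v_a=\ell_a^g$. Let $g'$ be the $(1/T)$-trimming of $g$. In population $k$, give each strategy with $g'_a>0$ the value $v_a\in[0,H_k]$ and the supply
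\begin{equation*}
y_a=\frac{Tg'_a}{(1+\sigma)m_k}.
\end{equation*}
For large $T$, the total supply is
\begin{equation*}
\frac{T(T+K-1)}{T+1}\ge T+K-3\ge T+(1+\delta/2)\ln T .
\end{equation*}

Apply Lemma~\ref{lem:mix} with $N=T$ and with $\delta/2$ in place of $\delta$. Shift each resulting tuple cyclically by a uniformly random number of days. All days then have the same marginal, so we obtain a rota for a $1$-flow $x$ with $(1+\sigma)x\le g'$. In this rota, $v(I)$ has spread at most $\eta_k=H_k/T$.

Since $(1+\sigma)w^x\le w^g$, the floored latencies satisfy $\bar l((1+\sigma)w^x)=v$. By Lemma~\ref{lem:eq} and \eqref{eq:trim}, there is a policy whose cost is at most
\begin{equation*}
v\cdot w^{g'}+\frac1T\sum\nolimits_km_kH_k\le C(g).
\end{equation*}
How large $T$ must be depends only on $\delta$. $\hfill\square$

\section{Proof of Theorem~\ref{thm:main}(ii)}\label{app:lower}

\emph{The game.} Fix $\zeta\in(0,1)$ and $b>1$ such that
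\begin{equation*}
(1-\zeta)^2\,\frac{1-1/b}{\ln b}>1-\delta .
\end{equation*}
This holds when $\zeta$ is close to $0$ and $b$ is close to $1$. All asymptotics refer to $T\to\infty$. Put
\begin{gather*}
n=\Big\lfloor\frac{(1-\zeta)\ln T}{\ln b}\Big\rfloor,\qquad \alpha=(1-\zeta)\Big(1-\frac1b\Big),\\
\kappa=\frac1{n^2},\qquad \epsilon=\frac{n\alpha-1}T .
\end{gather*}
For large $T$, $\epsilon\ge(1-\delta)\ln T/T$. Also, $T\epsilon\kappa=o(1)$.

The resources are $0,\dots,n$. Population $0$ has total weight $1$ and may use any one of them. Population $i\ge1$ has total weight $\kappa$ and must use resource $i$. Its role is to make delays on that resource expensive. The latencies are
\begin{equation*}
l_i(w)=h_i+T^3(w-c_i)_+ ,
\end{equation*}
where $h_0=0$ and $c_0=1-1/T$, while for $i\ge1$
\begin{equation*}
h_i=b^{\,i-1},\qquad c_i=(1+\epsilon)\kappa+\alpha/T .
\end{equation*}
This game is a network with one destination: resource $i$ is an arc from a node $i$ to the destination, and zero-latency arcs join the origin of population $0$ to all these nodes.

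Consider the $(1+\epsilon)$-flow that sends $\alpha/T$ of population $0$ to each resource $i\ge1$ and the rest to resource $0$. Its loads are $c_0,\dots,c_n$, so $\OPT(1+\epsilon)\le\sum_ic_ih_i$. Suppose, for a contradiction, that for arbitrarily large $T$ some equitable plan without waiting costs at most $\sum_ic_ih_i$.

\emph{Delays are small.} Write the latency experienced on resource $i$ on day $t$ as $h_i+q_{t,i}$. Here $q_{t,i}\ge T^3(w_{t,i}-c_i)_+$ includes any common delay. Since $w_{t,i}\ge\kappa$ for $i\ge1$, the bound on the cost gives
\begin{equation}\label{eq:qbudget}
\sum_{t}\sum_{i\ge0}w_{t,i}q_{t,i}\le(T\epsilon\kappa+\alpha)\sum_{i\geq1}h_i=O(T^{1-\zeta}).
\end{equation}
Hence $\sum_t\sum_{i\ge1}q_{t,i}=O(n^2T^{1-\zeta})=o(T)$, which implies $w_{t,i}\le c_i+T^{-2}$ for $i\ge1$. The share of population $0$ on resource $i\ge1$ thus satisfies, uniformly in $t$ and $i$,
\begin{equation}\label{eq:share}
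y_{t,i}:=w_{t,i}-\kappa\le(\alpha+o(1))/T .
\end{equation}
In particular, $w_{t,0}\ge1/2$. So \eqref{eq:qbudget} also gives $\sum_tq_{t,0}=O(T^{1-\zeta})$, and then $w_{t,0}\le c_0+T^{-2}$.

Draw an itinerary $(i_1,\dots,i_T)$ of population $0$ from the plan, and define
\begin{equation*}
Y=\sum\nolimits_th_{i_t},\qquad Z=\sum\nolimits_t(q_{t,i_t}-q_{t,0}).
\end{equation*}
Its total latency is $Y+Z+\sum_tq_{t,0}$. By equity, $Y+Z$ is almost surely equal to a constant $s$. The bounds above yield
\begin{gather}
\EV[Y]\ge\sum\nolimits_t(1-w_{t,0})\ge1-1/T,\label{eq:EY}\\
\EV|Z|\le\sum_t\sum_{i\ge1}y_{t,i}(q_{t,i}+q_{t,0})=O(n^2T^{-\zeta}).\label{eq:EZ}
\end{gather}
In particular, $\EV|Z|=o(1)$.

\emph{No value of $s$ is possible.} Suppose first that $s\le1/2$. Since either $Y=0$ or $Y\ge1$, we have $Y\le2|Y-s|=2|Z|$. This contradicts \eqref{eq:EY} and \eqref{eq:EZ}.

Suppose now that $s>1/2$. Then $\EV|Y/s-1|\le2\EV|Z|=o(1)$, so
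\begin{equation*}
\EV\big[Y\mathbf 1_{\{Y\le(1+\zeta)s\}}\big]\ge(1-o(1))s .
\end{equation*}
An itinerary with $Y\le(1+\zeta)s$ uses only resources with $h_i\le(1+\zeta)s$. By \eqref{eq:share}, the same expectation is therefore at most
\begin{align*}
(\alpha+o(1))\sum_{i:\,h_i\le(1+\zeta)s}h_i&\le(\alpha+o(1))\frac{(1+\zeta)s}{1-1/b}\\
&=(1-\zeta^2+o(1))s .
\end{align*}
This is again a contradiction. $\hfill\square$

\section{Proof of Theorem~\ref{thm:plain}}\label{app:plain}

(i) Let $\sigma=1/\sqrt T$. Take an optimal $(1+2\sigma)$-flow $g$ and its $\sigma$-trimming $g'$. Put $x=g'/(1+\sigma)$ and $v=l(w^{g'})$. The strategies that population $k$ uses in $x$ have $v_a\in[0,H_k]$. Apply Lemma~\ref{lem:couple} to $T$ copies of a strategy drawn with probabilities $x_a/m_k$. This gives a rota for $x$ in which $v(I)$ has spread at most $H_k$. Since $1/(\sigma T)=\sigma$, Lemma~\ref{lem:eq} without floors and \eqref{eq:trim} bound the cost by $C(g')+\sigma\sum_km_kH_k\le C(g)$.

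(ii) Let $x$ be an optimal $1$-flow with loads $w^\star$ and cost $C^\star=\OPT(1)$. Put $\tau_r=w^\star_rl_r'(w^\star_r)$ and $\psi_r=l_r(w^\star_r)+\tau_r$. The cost is a convex function of the loads, with gradient $\psi$ at $w^\star$. By optimality, the strategies that population $k$ uses in $x$ attain $M_k=\min_{a\in\Scal_k}\psi_a$. Since $\tau_r\le d\,l_r(w^\star_r)$,
\begin{equation}\label{eq:M}
M:=\sum\nolimits_km_kM_k=C^\star+\tau\cdot w^\star\le(d+1)C^\star .
\end{equation}
Every $(1+\epsilon)$-flow $g$ has $\psi\cdot(w^g-w^\star)\ge\epsilon M$. By convexity,
\begin{equation}\label{eq:convex}
\OPT(1+\epsilon)\ge C^\star+\epsilon M .
\end{equation}

Set $p_a=\tau_a$ and $\gamma=d/(d+1)$. The strategies that population $k$ uses in $x$ have prices in $[0,\gamma M_k]$. By Lemma~\ref{lem:couple}, there is a rota for $x$ in which $p(I)$ has spread at most $\gamma M_k$. Let $B_k^-$, $\bar B_k$, and $B_k^+$ be the minimum, mean, and maximum of $p(I)$. Define
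\begin{equation*}
e^\pm=\frac1T\sum\nolimits_km_k\,|B_k^\pm-\bar B_k| ,
\end{equation*}
so that
\begin{equation}\label{eq:epm}
e^-+e^+\le\gamma M/T .
\end{equation}

Consider the plain policy with endowments $B_k^+$. Take a NE with loads $w_t=w^\star+\Delta_t$. Then
\begin{equation}\label{eq:three}
\sum_tl(w_t)\cdot\Delta_t\le0,\quad\frac1T\sum_t\tau\cdot\Delta_t\le e^+,\quad\psi\cdot\Delta_t\ge0 .
\end{equation}
These follow, respectively, from the admissibility of the rota, the budget constraints, and the optimality of $x$.

For $y,z\ge0$ and integers $j\ge1$,
\begin{equation*}
y^{j+1}-z^{j+1}-(j+1)z^j(y-z)\le j(y^j-z^j)(y-z).
\end{equation*}
Indeed, the right side minus the left side equals $y\big((j-1)y^j-jy^{j-1}z+z^j\big)$, which is nonnegative by the AM--GM inequality. For $j=0$ both sides vanish. Summing over the monomials of all latencies gives
\begin{align*}
l(w_t)\cdot w_t-C^\star&\le\psi\cdot\Delta_t+d\,(l(w_t)-l(w^\star))\cdot\Delta_t\\
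&=d\,(l(w_t)+\tau)\cdot\Delta_t-(d-1)\psi\cdot\Delta_t .
\end{align*}
Averaging over $t$ and using \eqref{eq:three}, the cost of the policy is at most
\begin{equation}\label{eq:cap}
C^\star+d\,e^+\le C^\star+d\gamma M/T .
\end{equation}
The two claimed bounds follow from \eqref{eq:convex} and \eqref{eq:M}. $\hfill\square$

\section{Proof of Theorem~\ref{thm:wait}}\label{app:wait}

(i) Let the $1$-flow $x$ be the $(1/T)$-trimming of $g$, and put $v=l(w^x)$. By Lemma~\ref{lem:couple}, there is a rota for $x$ in which $v(I)$ has spread at most $H_k$ in population $k$. By \eqref{eq:trim}, the mean of $v(I)$ is at most $T\Lambda_k-H_k$. Hence $v(I)\le T\Lambda_k$ throughout the rota.

Let $V$ be at least as large as every $v_a$ and every $\Lambda_k$. Set $p_a=V-v_a$ and $B_k=T(V-\Lambda_k)$, and allow overdrafts. When the daily loads are $w^x$, an arbitrary itinerary has total latency
\begin{equation*}
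v(I)+(T\Lambda_k-v(I))_+\ge T\Lambda_k ,
\end{equation*}
with equality on the rota. The rota is therefore a NE with $L_T=\Lambda_k$. By Theorem~\ref{thm:NE}, every NE has these values. The cost is $\sum_km_k\Lambda_k=C(g)$.

(ii) Use the prices and the rota from part (ii) of Appendix~\ref{app:plain}, now with endowments $B_k^-$ and overdrafts. When the daily loads are $w^\star$, an arbitrary itinerary has total latency at least $\psi(I)-B_k^-\ge TM_k-B_k^-$, with equality on the rota. So the rota is a NE, and the policy costs
\begin{equation*}
M-\frac1T\sum\nolimits_km_kB_k^-=C^\star+e^- .
\end{equation*}
Choose the better of this policy and the plain policy in \eqref{eq:cap}. By \eqref{eq:epm}, its cost exceeds $C^\star$ by at most
\begin{equation*}
\min(e^-,d\,e^+)\le\frac{d}{d+1}\,e^-+\frac1{d+1}\,d\,e^+\le\frac{\gamma^2M}T .
\end{equation*}
The claim follows from \eqref{eq:convex}.

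(iii) Let a population of unit weight choose between $l_1(w)=1$ and $l_2(w)=(Tw)^d$. A $\theta$-flow with load $w$ on resource $2$ costs $\theta+\phi(w)$, where $\phi(w)=w((Tw)^d-1)$. The function $\phi$ is convex and attains its minimum $-\beta_d/T$ at $w=(d+1)^{-1/d}/T\le1$. This gives the formula for $\OPT(1+\epsilon)$.

Suppose that an equitable plan costs less than $1$. Then almost every player has $L_T<1$ and must use resource $2$ at least once. The average daily load $\bar w$ of that resource is thus at least $1/T$. By Jensen's inequality, the plan costs at least $1+\phi(\bar w)\ge1$, a contradiction.

Finally, $\beta_d\to1$ as $d\to\infty$, so (i) and (iii) give $\ewait=1/T$. Since $\beta_1=1/4$, parts (ii) and (iii) give $1/(4T)$ for affine latencies. $\hfill\square$

\begin{thebibliography}{99}

\bibitem{Jahn2005}
O.~Jahn, R.~H. M\"ohring, A.~S. Schulz, and N.~E. Stier-Moses, ``System-optimal routing of traffic flows with user constraints in networks with congestion,'' \emph{Oper. Res.}, vol.~53, no.~4, 2005.

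\bibitem{CSS2007}
J.~R. Correa, A.~S. Schulz, and N.~E. Stier-Moses, ``Fast, fair, and efficient flows in networks,'' \emph{Oper. Res.}, vol.~55, no.~2, 2007.

\bibitem{Basu2017}
S.~Basu, G.~Yang, T.~Lianeas, E.~Nikolova, and Y.~Chen, ``Reconciling selfish routing with social good,'' in \emph{Int. Symp. Algorithmic Game Theory}, 2017.

\bibitem{Jalota2021}
D.~Jalota, K.~Solovey, M.~Tsao, S.~Zoepf, and M.~Pavone, ``Balancing fairness and efficiency in traffic routing via interpolated traffic assignment,'' arXiv:2104.00098, 2021.

\bibitem{RT2002}
T.~Roughgarden and \'E.~Tardos, ``How bad is selfish routing?'' \emph{J. ACM}, vol.~49, no.~2, 2002.

\bibitem{CSS2008}
J.~R. Correa, A.~S. Schulz, and N.~E. Stier-Moses, ``A geometric approach to the price of anarchy in nonatomic congestion games,'' \emph{Games Econ. Behav.}, vol.~64, no.~2, 2008.

\bibitem{Censi2019}
A.~Censi, S.~Bolognani, J.~G. Zilly, S.~S. Mousavi, and E.~Frazzoli, ``Today me, tomorrow thee: Efficient resource allocation in competitive settings using karma games,'' in \emph{IEEE Intell. Transp. Syst. Conf.}, 2019.

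\bibitem{Salazar2021}
M.~Salazar, D.~Paccagnan, A.~Agazzi, and W.~P.~M.~H. Heemels, ``Urgency-aware optimal routing in repeated games through artificial currencies,'' \emph{Eur. J. Control}, vol.~62, 2021.

\bibitem{Pedroso2023}
L.~Pedroso, W.~P.~M.~H. Heemels, and M.~Salazar, ``Urgency-aware routing in single origin-destination itineraries through artificial currencies,'' arXiv:2303.16945, 2023.

\bibitem{Elokda2022}
E.~Elokda et al., ``CARMA: Fair and efficient bottleneck congestion management via non-tradable karma credits,'' arXiv:2208.07113, 2022.

\bibitem{Pedroso2024}
L.~Pedroso, A.~Agazzi, W.~P.~M.~H. Heemels, and M.~Salazar, ``Fair artificial currency incentives in repeated weighted congestion games: Equity vs. equality,'' in \emph{IEEE Conf. Decision and Control}, 2024, arXiv:2403.03999.

\bibitem{Hoffmann2025}
M.~Hoffmann et al., ``Wardropian cycles make traffic assignment both optimal and fair by eliminating price-of-anarchy with cyclical user equilibrium for compliant connected autonomous vehicles,'' arXiv:2507.19675, 2025.

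\bibitem{Yang2012}
H.~Yang, X.~Wang, and Y.~Yin, ``The impact of speed limits on traffic equilibrium and system performance in networks,'' \emph{Transp. Res. B}, vol.~46, no.~10, 2012.

\bibitem{Beckmann1956}
M.~Beckmann, C.~B. McGuire, and C.~B. Winsten, \emph{Studies in the Economics of Transportation}. Yale Univ. Press, 1956.

\bibitem{FVL1981}
W.~Fernandez de la Vega and G.~S. Lueker, ``Bin packing can be solved within $1+\epsilon$ in linear time,'' \emph{Combinatorica}, vol.~1, no.~4, 1981.

\bibitem{PR2012}
G.~Puccetti and L.~R\"uschendorf, ``Computation of sharp bounds on the distribution of a function of dependent risks,'' \emph{J. Comput. Appl. Math.}, vol.~236, no.~7, 2012.

\bibitem{WW2011}
B.~Wang and R.~Wang, ``The complete mixability and convex minimization problems with monotone marginal densities,'' \emph{J. Multivariate Anal.}, vol.~102, no.~10, 2011.

\bibitem{ES1992}
P.~Erd\H os and A.~S\'ark\"ozy, ``Arithmetic progressions in subset sums,'' \emph{Discrete Math.}, vol.~102, no.~3, 1992.

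\end{thebibliography}

\end{document}
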